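\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}

\title{Sharp Berry--Esseen Bounds without Moments for Self-Normalized Projections of Exchangeable Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the centered, self-normalized projection of an exchangeable random vector in $\mathbb{R}^n$ on a fixed direction, with no moment assumption. For every direction not parallel to $(1,\dots,1)$, we determine up to absolute constants the largest Kolmogorov distance to the normal law over all exchangeable vectors. For most directions this distance is $O(n^{-1/2})$, and the same directions give the rate $O(1/n)$ for nondegenerate i.i.d.\ coordinates with a finite third moment. One explicit direction gives $O(1/n)$ for all exchangeable vectors at once, and no direction achieves a better order. As an application, we find the exact order of the worst-case error of Student's test for the slope in simple linear regression with exchangeable errors.
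\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be a random vector and let $\theta$ be a point of the unit sphere $\mathbb{S}^{n-1}$. Together with the projection $S_n(\theta)=\theta_1X_1+\dots+\theta_nX_n$, consider its centered and self-normalized form
$$W_n(\theta)=\sqrt n\,\frac{\sum_{j}(\theta_j-\bar\theta)(X_j-\bar X)}{\big(\sum_j(\theta_j-\bar\theta)^2\big)^{1/2}\big(\sum_j(X_j-\bar X)^2\big)^{1/2}},$$
where a bar denotes the average of the coordinates. We ask how close $W_n(\theta)$ is to a standard normal variable when $\theta$ is held fixed. In statistical terms, this asks how accurate Student's test for a regression slope is when $\theta$ is the design and $X$ is the vector of errors.

Sudakov \cite{Su} and Diaconis and Freedman \cite{DF} showed that typical projections are nearly normal under weak conditions. Klartag and Sodin \cite{KS} discovered that for independent standardized variables with bounded fourth moments, most directions improve the Berry--Esseen rate for $S_n(\theta)$ to $1/n$. In the i.i.d.\ case their set of good directions does not depend on the law. Dependent variables were treated by Bobkov, Chistyakov and G\"otze \cite{BCG1,BCG2}, by Dedecker, Merlev\`ede and Peligrad \cite{DMP}, and, in the log-concave case, by Klartag \cite{Kl}. All these rates require moments of order at least two. Vishakha \cite{V} asked what remains below the second moment and proved laws of large numbers there. That paper is our starting point.

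We show that for exchangeable vectors the Berry--Esseen theory itself survives with no moments. This is in contrast with the Student statistic of an i.i.d.\ sample, which is asymptotically standard normal only in the domain of attraction of the normal law \cite{GGM}. Our main theorem gives, for each admissible $\theta$, the exact order of the largest error in the normal approximation of $W_n(\theta)$ over all exchangeable vectors. This error is $O(n^{-1/2})$ for a typical direction, and it has order $1/n$ for the best direction, which we exhibit. Thus, after self-normalization, the rate of Klartag and Sodin can be reached assuming exchangeability alone.

The proofs concern the permutation statistic $\sum_ja_jz_{\pi(j)}$, where $a$ is a unit vector with sum zero and $z$ is standardized. Bolthausen's theorem \cite{Bo} bounds its distance to the normal law by a multiple of $\sum_j|a_j|^3\cdot\frac1n\sum_j|z_j|^3$, which does not tend to zero for heavy-tailed data. The first factor also governs the bounds of H\"ormann and Swan \cite{HS} for randomly weighted self-normalized sums. The Edgeworth expansions of Bickel and van Zwet \cite{BZ} and Does \cite{Do} likewise need all $a_j$ to be small. We replace the second factor by a distance from the empirical law of $z$ to the normal law, at an additive cost of $O(1/n)$. Bounds of this kind for i.i.d.\ sums go back to Zolotarev and Senatov; see \cite{Se} and Mattner \cite{Ma}. The idea that normal-looking regressors protect a test against non-normal errors is due to Box and Watson \cite{BW}, who argued from permutation moments, as Pitman \cite{Pi} had done. Our results give a sharp finite-sample form of it.

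Section \ref{S2} contains the notation and Section \ref{S3} the main results. The proofs are in Section \ref{S4}, and some analytic facts are collected in the Appendix.

\section{Notations and Facts}\label{S2}

Throughout, $n\ge4$. We write $A\ll B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\ll B\ll A$. The letter $c$ denotes positive absolute constants. Let $Z$ be a standard normal variable, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. For a finite signed measure $\nu$ on $\mathbb{R}$, put
$$\|\nu\|=\sup_x|\nu((-\infty,x])|,\qquad \hat\nu(t)=\int e^{\ii tx}\,d\nu(x).$$
Integrable functions are identified with measures.

Let $\one=(1,\dots,1)$, $\HH=\one^\perp$, and $\sigma(w)=|w-\bar w\one|$ for $w\in\mathbb{R}^n$. A \emph{direction} is a point $\theta\in\mathbb{S}^{n-1}$ with $\sigma(\theta)>0$. Put
$$z=\sqrt n\,\frac{\theta-\bar\theta\one}{\sigma(\theta)},\qquad U=\frac{X-\bar X\one}{\sigma(X)},\qquad W_n(\theta)=\langle z,U\rangle .$$
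On the event $\sigma(X)=0$, we let $U$ be an independent uniform unit vector of $\HH$. The error we study is
$$\rho(\theta,X)=\sup_x|P_X(W_n(\theta)\le x)-\Phi(x)|.$$
The symbols $P_\theta$ and $E_\theta$ refer to the uniform distribution on $\mathbb{S}^{n-1}$.

Let $\mu=\frac1n\sum_j\delta_{z_j}$, which has mean zero and variance one. Put $\eta=\mu-\gamma$ and $\beta=\int x^4d\mu$. The images of $\mu,\gamma,\eta$ under $x\mapsto bx$ are denoted by $\mu_b,\gamma_b,\eta_b$. Fix an even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$ and $\hat k=0$ outside $[-2,2]$, and let $k_s(x)=sk(sx)$. We measure the distance from $\mu$ to $\gamma$ by
$$\kappa=\|\eta\|,\qquad \omega(s)=\|\eta*k_s\|,\qquad \zeta=\sup\Big\{\Big|\int f\,d\eta\Big|: f''\text{ is $1$-Lipschitz}\Big\}.$$
These are the Kolmogorov distance, the same distance after smoothing at scale $1/s$, and Zolotarev's distance. They depend only on $\theta$. Define
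$$D(\theta)=\kappa+\sup_{s>0}s^{-2}\omega(s).$$
The atoms of $\mu$ have mass at least $1/n$, and $\eta$ annihilates quadratic polynomials. With Taylor's formula, this gives
\begin{equation}\label{basic}
\kappa\ge\frac1{2n},\qquad \omega(s)\ll\min(\kappa,\,s^2,\,\zeta s^3).
\end{equation}

Finally, let $\xi=(z_{\pi(1)},\dots,z_{\pi(n)})$, where $\pi$ is a uniform permutation. For $w\in\mathbb{R}^n$, let $F[w]$ be the law of $\langle w,\xi\rangle$. It has mean zero and variance $\frac n{n-1}\sigma(w)^2$. Put $R[w]=F[w]-\gamma_{\sigma(w)}$. Both measures are unchanged if we permute $w$ or add a multiple of $\one$, and $\|R[w]\|$ is also scale invariant. If $X$ is exchangeable, then so is $U$, and $W_n(\theta)$ has law $E\,F[U]$. Hence
\begin{equation}\label{reduce}
\rho(\theta,X)\le E\|R[U]\|.
\end{equation}

\section{Main Results}\label{S3}

We begin with the worst-case error in an arbitrary direction.

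\begin{theorem}\label{T1}
For every direction $\theta$,
$$\sup_X\rho(\theta,X)\asymp D(\theta),$$
where the supremum is over all exchangeable random vectors in $\mathbb{R}^n$. The lower bound is attained by the indicator of a uniformly chosen $m$-element subset of $\{1,\dots,n\}$, for some $1\le m<n$.
\end{theorem}

The error is smaller when no few coordinates of $X$ dominate.

\begin{theorem}\label{T2}
For every direction $\theta$ and every exchangeable $X$,
$$\rho(\theta,X)\ll(\kappa+\zeta)\,E\sum_{j=1}^n|U_j|^3+\frac1n .$$
\end{theorem}

Note that $n^{-1/2}\le\sum_j|U_j|^3\le1$. For random directions we obtain the following.

\begin{theorem}\label{T3}
For each $\delta\in(0,1)$ there is a set of directions of $P_\theta$-measure at least $1-\delta$ on which, simultaneously for all exchangeable $X$,
\begin{equation}\label{typ}
\rho(\theta,X)\ll\frac{\log^2(2/\delta)}{\sqrt n}\,E\sum_j|U_j|^3\le\frac{\log^2(2/\delta)}{\sqrt n}.
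\end{equation}
Moreover, for every exchangeable $X$, the quantity $r_n=(E_\theta\,\rho(\theta,X)^2)^{1/2}$ satisfies
\begin{equation}\label{two}
\max\Big(\Big|E\sum_jU_j^3\Big|,\ E\sum_jU_j^4-\frac3n\Big)\ll\sqrt n\,r_n\ll E\sum_j|U_j|^3 .
\end{equation}
\end{theorem}

For the indicator of a random $m$-element set with $m\le n/4$, both ends of (\ref{two}) have order $m^{-1/2}$. The upper bound is therefore sharp throughout its range.

\begin{corollary}\label{C1}
Let $X_1,X_2,\dots$ be i.i.d.\ and nondegenerate.
\begin{enumerate}
\item[(i)] We have $r_n\ll n^{-1/2}$. Moreover, $r_n=o(n^{-1/2})$ if and only if $X_1$ is in the domain of attraction of the normal law.
\item[(ii)] If $P(|X_1|>x)$ is regularly varying of index $-p$ with $0<p<2$, then $\liminf\sqrt n\,r_n>0$.
\item[(iii)] If $EX_1=0$, $EX_1^2=1$ and $2\le p\le3$, then on the set of directions in Theorem \ref{T3},
$$\rho(\theta,X)\ll\log^2(2/\delta)\,E|X_1|^p\,n^{-(p-1)/2}.$$
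In particular, a third moment gives the rate $1/n$.
\end{enumerate}
\end{corollary}

For a well-chosen direction, the rate $1/n$ needs no moment.

\begin{theorem}\label{T4}
Let $q_j=\Phi^{-1}(j/n)$ for $0\le j\le n$, and let $\theta^*$ be the unit vector proportional to $\big(\varphi(q_{j-1})-\varphi(q_j)\big)_{1\le j\le n}$. Then
$$\rho(\theta^*,X)\ll\frac1n\quad\text{for every exchangeable }X.$$
For every direction $\theta$ there is an exchangeable $X$ with $\rho(\theta,X)\ge1/(2n)$.
\end{theorem}

Now consider a linear model with a fixed design of full rank, consisting of an intercept, $q\le n-3$ nuisance regressors and one tested regressor. Let $\theta$ be the normalized residual of the tested regressor on the other columns. Let $\mathbf t$ be the usual Student statistic for its coefficient, and let $\mathbf t_d$ have Student's law with $d$ degrees of freedom.

\begin{corollary}\label{C2}
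Suppose that the tested coefficient is zero, the errors are exchangeable, and $\mathbf t$ is almost surely defined, the values $\pm\infty$ being allowed. Then
$$\sup_x|P(\mathbf t\le x)-P(\mathbf t_{n-q-2}\le x)|\ll D(\theta)+\sqrt{q/n}.$$
For $q=0$, the supremum of the left side over all such error laws is $\asymp D(\theta)$.
\end{corollary}

\begin{remark}
We have $S_n(\theta)=n\bar\theta\bar X+n^{-1/2}\sigma(\theta)\sigma(X)W_n(\theta)$, and $X$ remains exchangeable given $(\bar X,\sigma(X))$. Hence the upper bounds in Theorems \ref{T1}--\ref{T4} also hold for the Kolmogorov distance between $S_n(\theta)$ and $n\bar\theta\bar X+n^{-1/2}\sigma(\theta)\sigma(X)Z$, with $Z$ independent of $X$.
\end{remark}

\begin{remark}
Exchangeability cannot be weakened to identical distribution. If $X$ is a random sign times $(1,-1,1,\dots)$, then $W_n(\theta)$ takes at most two values.
\end{remark}

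\section{Proofs}\label{S4}

The upper bounds come from the following inequality.

\begin{proposition}\label{P}
There is an absolute constant $\kappa_0>0$ with the following property. Let $p\in\{2,3\}$, and suppose that $\kappa\le\min(\kappa_0,B)$ and $\omega(s)\le Bs^p$ for all $s>0$. Then every unit vector $a\in\HH$ satisfies
$$\|R[a]\|\ll\varepsilon(a):=B\|a\|_p^p+\frac1n .$$
\end{proposition}

We first prove this estimate after smoothing. An exact identity then makes one summand independent of the others, so that it can supply the smoothing. The remaining error is absorbed by a self-bounding argument, as in the inductive proofs in \cite{Bo,Se}.

For $t\in\mathbb{R}$ and $\tau\in[0,1]$, let $f(b,x)=\tau e^{\ii tbx}+(1-\tau)e^{-t^2b^2/2}$. Define
$$\Psi_w(t)=\sup\Big|E\Big[\prod_{j\notin I}f(w_j,\xi_j)\ \Big|\ \pi(j),\ j\in I\Big]\Big|\le1,$$
where the supremum is over $\tau$, all sets $I$ of at most four indices, and all values of $\pi$ on $I$.

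\begin{lemma}\label{L1}
For any direction and any $a\in\HH$ with $|a|\le2$,
$$R[a]=\sum_{j=1}^n\eta_{a_j}*\nu_j+\mathcal R,\qquad |\hat{\mathcal R}(t)|\ll\frac\beta n(t^2+t^4)\Psi_a(t).$$
Here each $\nu_j$ is a centered probability measure with second moment at most $2|a|^2$ and $|\hat\nu_j|\le\Psi_a$.
\end{lemma}

\begin{proof}
We use a randomized form of Lindeberg's replacement. Choose $\tau$ uniformly in $[0,1]$. Independently for each $l$, keep $\xi_l$ with probability $\tau$, and otherwise replace it by an independent standard normal variable. Let $\nu_j$ be the law of $\sum_{l\ne j}a_l\xi_l$ after these replacements. Then $\hat\nu_j(t)=\int_0^1E\prod_{l\ne j}f(a_l,\xi_l)\,d\tau$, and $\nu_j$ has the stated properties.

Differentiating $E\prod_lf(a_l,\xi_l)$ in $\tau$ gives
$$\widehat{R[a]}(t)=\int_0^1\sum_jE\Big[\big(e^{\ii ta_j\xi_j}-e^{-t^2a_j^2/2}\big)\prod_{l\ne j}f(a_l,\xi_l)\Big]d\tau .$$
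Since $\hat\mu_{a_j}(t)=\frac1n\sum_le^{\ii ta_j\xi_l}$ for every $\pi$, it follows that
$$\hat{\mathcal R}(t)=\frac1n\int_0^1\sum_{j\ne l}E\Big[\big(e^{\ii ta_j\xi_j}-e^{\ii ta_j\xi_l}\big)\prod_{m\ne j}f(a_m,\xi_m)\Big]d\tau .$$
Average each term with the one obtained by exchanging $\xi_j$ and $\xi_l$. With $d_{x,y}(b)=\ii t\int_y^xe^{\ii tbr}dr$, we get
$$\hat{\mathcal R}(t)=-\frac1{2n}\int_0^1\tau\sum_{j,l}a_ja_lA_{jl}\,d\tau,$$
where $A_{jj}=0$ and, for $j\ne l$,
$$A_{jl}=E\Big[d_{\xi_j,\xi_l}(a_j)\,d_{\xi_j,\xi_l}(a_l)\prod_{m\ne j,l}f(a_m,\xi_m)\Big].$$
Clearly $|A_{jl}|\ll t^2\Psi_a(t)$. Because $\sum_ja_j=0$,
\begin{equation}\label{dd}
\sum_{j,l}a_ja_lA_{jl}=\frac1{4n^2}\sum_{j,j',l,l'}(a_j-a_{j'})(a_l-a_{l'})\big(A_{jl}-A_{j'l}-A_{jl'}+A_{j'l'}\big).
\end{equation}
We have $\sum_{j,j'}(a_j-a_{j'})^2\ll n$, and hence $\sum_j(\sum_{j'}|a_j-a_{j'}|)^2\ll n^2$. So the quadruples with a repeated index contribute $O(t^2\Psi_a(t))$ to (\ref{dd}).

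For distinct indices, let $x,y,x',y'$ be the values of $\xi$ at $j,l,j',l'$. Let $\Pi$ be the conditional expectation of the product over the other indices, given $\pi$ at these four. Write $d=d_{x,y}$. By exchangeability, the last bracket in (\ref{dd}) equals
$$E\Big[\big(d(a_j)f(a_{j'},x')-d(a_{j'})f(a_j,x')\big)\big(d(a_l)f(a_{l'},y')-d(a_{l'})f(a_l,y')\big)\Pi\Big].$$
With $Y=1+|x|+|y|+|x'|+|y'|$, we have $|d|\le|t|Y$, $|d'|\le t^2Y^2$, $|f|\le1$ and $|\partial_bf|\le|t|Y$. The expectation is therefore $O(\beta t^4|a_j-a_{j'}||a_l-a_{l'}|\Psi_a(t))$. These quadruples contribute $O(\beta t^4\Psi_a(t))$ to (\ref{dd}), and the lemma follows.
\end{proof}

Until Proposition \ref{P} is proved, we work under its hypotheses. The number $\kappa_0\le10^{-5}$ will be chosen last, and no implied constant depends on it before then. By (\ref{basic}), $n\ge1/(2\kappa_0)$. Fix a unit vector $a\in\HH$ and put
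$$\varepsilon=\varepsilon(a),\qquad L=\|a\|_3^3\in[n^{-1/2},1],\qquad T=\min\Big(n,\frac{\kappa_0}{\kappa L}\Big)\ge1 .$$
We have
\begin{equation}\label{eps}
\kappa L\le\varepsilon,\qquad 1/T\le\varepsilon/\kappa_0,\qquad \beta/n\ll\varepsilon .
\end{equation}
The last bound follows from (\ref{beta}) with $Y=\sqrt n$, since $\|a\|_p^p\ge n^{1-p/2}$.

Let $m_0$ be a median of the coordinates of $a$, and let $u=a-m_0\one$. At least half of the $|a_j|$ are at least $|m_0|$, so $nm_0^2\le2$. Consequently
$$1\le|u|^2\le3,\qquad \|u\|_3^3\le15L,\qquad \|u\|_p\le3\|a\|_p .$$
Define
$$J=\{j:|u_j|\le30L\},\qquad \ell=\max_{j\in J}|u_j|,\qquad Q(t)=\sum_{j\in J}\min(1,t^2u_j^2).$$
The bound on $\|u\|_3^3$ gives
\begin{equation}\label{J}
|J^c|\le\frac1{1800L^2}\le\frac n{1800},\qquad\sum_{j\in J}u_j^2\ge\frac12,\qquad Q(t)\ge\frac12\min(t^2,\ell^{-2}).
\end{equation}
The next proof uses the familiar device of exchanging values within pairs; compare Roos \cite{Ro}.

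\begin{lemma}\label{L2}
Suppose that $w-u$ is constant outside a set of at most three indices. Then $\Psi_w(t)\ll e^{-cQ(t)}$ for $|t|\le T$.
\end{lemma}

\begin{proof}
Fact \ref{F2} with $r=10$ gives $|\hat\mu(s)|\le1/4$ for $2\le|s|\le10^{-3}/\kappa$. Remove any $n/4$ or fewer of the $z_j$. The empirical law $\mu'$ of the rest satisfies $|\hat\mu'(s)|\le2/3$ in the same range. Thus two draws $x,y$ without replacement from the rest satisfy
$$E\sin^2\frac{s(x-y)}2\ge\frac{1-|\hat\mu'(s)|^2}2\ge\frac14 .$$
For $0<|s|<2$, apply this at $hs$, where $h=\lceil2/|s|\rceil$, and use $|\sin hv|\le h|\sin v|$. We obtain
\begin{equation}\label{cos}
E\Big|\cos\frac{s(x-y)}2\Big|\le1-c\min(1,s^2),\qquad|s|\le10^{-3}/\kappa .
\end{equation}

Fix $I$, and remove from $J$ the set $I$ and the exceptional indices. Among those left, select the $N=\lfloor n/10\rfloor$ indices with the largest $|u_j|$. Zero is a median of $u$, so by (\ref{J}) at least $n/3$ of the indices left have $u_j\ge0$, and at least $n/3$ have $u_j\le0$. We can therefore give each selected $j$ a partner $j'$ among those left, with $u_ju_{j'}\le0$, so that the $N$ pairs are disjoint. The numbers $s_j=t(w_j-w_{j'})=t(u_j-u_{j'})$ satisfy
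$$|s_j|\le60LT\le10^{-3}/\kappa,\qquad\sum_{j\text{ selected}}\min(1,s_j^2)\ge\frac Nn(Q(t)-7).$$

Average the product defining $\Psi_w$ over the exchanges of $\xi_j$ and $\xi_{j'}$ within these pairs. The modulus of the average is at most
$$\prod_{j\text{ selected}}\Big(\tau^2\Big|\cos\frac{s_j(\xi_j-\xi_{j'})}2\Big|+2\tau(1-\tau)+(1-\tau)^2e^{-s_j^2/4}\Big).$$
Reveal the pairs one at a time. At most $2N+4\le n/4$ values are ever revealed, and $\tau^2+(1-\tau)^2\ge1/2$. By (\ref{cos}), each factor has conditional mean at most $1-c\min(1,s_j^2)$. Multiplying these bounds proves the lemma.
\end{proof}

Let $\phi_T$ be the smoothing kernel of Fact \ref{F1}.

\begin{lemma}\label{L3}
Let $b$ be obtained from $u$ by replacing at most three coordinates by zero. Suppose either that $\ell/2\le|y|\le2\ell$, or that $y=0$ and $\ell\le n^{-1/10}$. Then $\|R[b]*\gamma_y*\phi_T\|\ll\varepsilon$.
\end{lemma}

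\begin{proof}
Put $a'=b-\bar b\one$. Then $|a'|\le2$ and $\|a'\|_p\ll\|a\|_p$. By Lemma \ref{L2} and (\ref{J}),
\begin{equation}\label{int}
\int_{-T}^T(1+t^8)\Psi_{a'}(t)e^{-y^2t^2/2}\,dt\ll1 .
\end{equation}
Indeed, in the first case $\exp(-c\min(t^2,\ell^{-2})-\ell^2t^2/8)\ll e^{-c'|t|}$ with $c'>0$ absolute. In the second case $\Psi_{a'}(t)\ll e^{-ct^2}+e^{-cn^{1/5}}$ and $T\le n$.

Apply Lemma \ref{L1} to $a'$. By (\ref{int}) and Fact \ref{F1}(ii), the remainder contributes $O(\beta/n)=O(\varepsilon)$. The probability densities $h_j=\nu_j*\gamma_y*\phi_T$ have bounded second moments, and (\ref{int}) gives $\|h_j^{(8)}\|_\infty\ll1$. Facts \ref{F4} and \ref{F3} now give $\|\eta_{a_j'}*h_j\|\ll B|a_j'|^p$. It remains to sum over $j$.
\end{proof}

We next make one summand independent. Relabel the coordinates so that $|u_1|=\ell$. A \emph{move} replaces a vector $w$ by $w+w_l(e_1-e_l)$, with $l$ uniform in $\{1,\dots,n\}$. Let $K$ be the transition operator of a move, and let $w^\circ$ be $w$ with its first coordinate replaced by zero. Then
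\begin{equation}\label{key}
(KF)[w]=\mu_{w_1}*F[w^\circ].
\end{equation}
To see this, note that for a uniform $l$ independent of $\pi$, the variable $\xi_l$ has law $\mu$ and is independent of $\pi$. The right side of (\ref{key}) is thus the average over $l$ of $F[w^\circ+w_1e_l]$. The vector $w^\circ+w_1e_l$ is a permutation of $w+w_l(e_1-e_l)$, which proves (\ref{key}).

We rewrite this identity as $(KF)[w]=\gamma_{\sqrt{v(w)}}+\Gamma[w]$, where
$$v(w)=w_1^2+\sigma(w^\circ)^2,\qquad\Gamma[w]=\gamma_{w_1}*R[w^\circ]+\eta_{w_1}*F[w^\circ].$$
Let $w^{(r)}$ be the result of $r$ independent moves started at $u$. The next lemma inverts $K$ to the accuracy we need.

\begin{lemma}\label{L4}
If $\ell>n^{-1/10}$, then
$$\|R[a]*\phi_T\|\ll\varepsilon+\max_{0\le r\le2}E\|\Gamma[w^{(r)}]*\phi_T\|.$$
Moreover, $E(w_1^{(r)}-u_1)^2\ll1/n$ for $r\le2$.
\end{lemma}

\begin{proof}
We start from the identity
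\begin{equation}\label{inv}
F[a]=F[u]=(3-3K+K^2)KF[u]+(1-K)^3F[u].
\end{equation}
Expand the last term using three independent uniform indices $l_1,l_2,l_3$. The event that $1,l_1,l_2,l_3$ are not all distinct contributes a measure of norm $O(1/n)$. For distinct indices, the alternating sum of the eight laws has Fourier transform
$$E\Big[e^{\ii t\langle u,\xi\rangle}\prod_{i=1}^3\big(1-e^{\ii tu_{l_i}(\xi_1-\xi_{l_i})}\big)\Big].$$
Conditioning on $\pi$ at these four indices bounds its modulus by a constant times $\beta\Psi_u(t)\prod_i\min(1,|tu_{l_i}|)$. Since $L\ge\ell/30$, (\ref{J}) gives $|J^c|\le n^{1/5}$. By the Cauchy--Schwarz inequality,
$$\frac1n\sum_l\min(1,|tu_l|)\ll n^{-1/2}\min\big(|t|,\ 1+\sqrt{Q(t)}\big).$$
By Lemma \ref{L2}, the transform averaged over distinct indices is $O(\beta n^{-3/2}\min(1,|t|^3))$ on $[-T,T]$. Fact \ref{F1}(ii) yields
\begin{equation}\label{third}
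\|((1-K)^3F[u])*\phi_T\|\ll n^{-1}+\beta n^{-3/2}\log n\ll\varepsilon .
\end{equation}

It remains to treat the Gaussian part of the first term of (\ref{inv}). Let $S=\sum_ju_j$, so that $|S|\le\sqrt{2n}$ and $|u|^2=1+S^2/n$. Let $\mathcal M$ be the set of indices other than $1$ chosen in $r\le2$ moves, and let $V=\sum_{l\in\mathcal M}u_l=w_1^{(r)}-u_1$. Then
$$|V|\ll1,\qquad EV=\frac{rS}n+O(1/n),\qquad EV^2+E\sum_{l\in\mathcal M}u_l^2\ll\frac1n .$$
Moves preserve the sum of the coordinates, so $v(w)=|w|^2-(S-w_1)^2/n$ for $w=w^{(r)}$. Hence $v_r=v(w^{(r)})$ satisfies
$$v_r-1=2u_1V+V^2-\sum_{l\in\mathcal M}u_l^2+\frac{2S(u_1+V)-(u_1+V)^2}n .$$
It follows that
$$E(v_r-1)=(r+1)\frac{2u_1S}n+O(1/n),\qquad E(v_r-1)^2\ll\frac1n .$$
Uniformly in $x$ and $v\ge0$, the distribution function of $\gamma_{\sqrt v}$ equals $\Phi(x)-\frac12(v-1)x\varphi(x)+O((v-1)^2)$. The terms involving $u_1S/n$ cancel, because $3\cdot1-3\cdot2+1\cdot3=0$. Therefore
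$$\big\|3E\gamma_{\sqrt{v_0}}-3E\gamma_{\sqrt{v_1}}+E\gamma_{\sqrt{v_2}}-\gamma\big\|\ll1/n .$$
Together with (\ref{inv}) and (\ref{third}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of \textup{Proposition \ref{P}}]
Let $M$ be the supremum of $\|R[a]\|/\varepsilon(a)$ over the unit vectors of $\HH$, so that $M\le n$. We claim that, for our fixed $a$,
\begin{equation}\label{claim}
\|R[a]*\phi_T\|\ll(1+\kappa_0^{2/3}M)\varepsilon .
\end{equation}
If $\ell\le n^{-1/10}$, this follows from Lemma \ref{L3} with $b=u$ and $y=0$. Otherwise we use Lemma \ref{L4}. Fix $r\le2$, and write $w=w^{(r)}$, $y=w_1$ and $b=w^\circ$. Call $w$ good if $\ell/2\le|y|\le2\ell$. By Chebyshev's inequality, $w$ fails to be good with probability $O(1/(n\ell^2))$. For good $w$, Lemma \ref{L3} bounds the first term of $\Gamma[w]*\phi_T$ by $O(\varepsilon)$.

Suppose that $\ell>1/4$. Then $L\ge1/120$, so $\|\eta_y*F[b]\|\le\kappa\ll\varepsilon$ by (\ref{eps}). The vectors that are not good have probability $O(1/n)$, and always $\|\Gamma[w]\|\le1$. Thus (\ref{claim}) holds.

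Suppose finally that $n^{-1/10}<\ell\le1/4$. By (\ref{J}), $|b|^2\ge\frac12-3\ell^2\ge\frac14$. Zero is still a median of $b$, so $|b|^2\le3\sigma(b)^2$, exactly as for $u$. Hence $1/4\le\sigma(b)\le2$. Since $\|b-\bar b\one\|_p+|y|\ll\|a\|_p$, the definition of $M$ and Fact \ref{F3} give
$$\|R[b]\|\ll M\varepsilon,\qquad\|\eta_y*\gamma_{\sigma(b)}\|\ll B|y|^p\ll\varepsilon .$$
Now write
$$\Gamma[w]=\gamma_y*R[b]+\eta_y*\gamma_{\sigma(b)}+\eta_y*R[b].$$
This always has norm $O((1+M)\varepsilon)$. So the vectors that are not good contribute $O(n^{-4/5}(1+M)\varepsilon)$, and $n^{-4/5}\ll\kappa_0^{2/3}$.

For good $w$, only the last term remains. By Fact \ref{F1}(iii), the distribution function $G$ of $R[b]*\phi_T$ satisfies $\|G'\|_\infty\le T\|G\|_\infty\le T\|R[b]\|$. Also $\kappa|y|T\le60\kappa_0$. Apply Fact \ref{F2}, with radius $\kappa_0^{-1/3}$, to the functions $x\mapsto G(x_0-yx)$. We get
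$$\|\eta_y*R[b]*\phi_T\|\ll\kappa_0^{2/3}\|R[b]\|\ll\kappa_0^{2/3}M\varepsilon .$$
This proves (\ref{claim}).

By Fact \ref{F1}(i), (\ref{eps}) and (\ref{claim}), taking the supremum over $a$ gives $M\le C(\kappa_0^{-1}+\kappa_0^{2/3}M)$, where $C$ does not depend on $\kappa_0$. Choose $\kappa_0$ with $C\kappa_0^{2/3}\le1/2$. Then $M\le2C/\kappa_0$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
The upper bound is trivial if $\kappa>\kappa_0$. Otherwise it follows from Proposition \ref{P} with $p=2$ and $B=D(\theta)$, together with (\ref{basic}) and (\ref{reduce}).

For the lower bound, put
$$\Delta=\max_{1\le m<n}\|R[e_1+\dots+e_m]\|,\qquad\Lambda=\sup_{s>0}s^{-2}\omega(s)\ll1 .$$
Thus $\Delta$ is the largest value of $\rho(\theta,X)$ among the indicators in the statement. Since $F[e_1]=\mu$, we have $\Delta\ge1/(2n)$ and $\Delta\ge\kappa-O(1/n)$. Hence $\kappa+1/n\ll\Delta$, and it remains to show that $\Lambda\ll\Delta$. Let $\alpha\in(0,1/2)$ be an absolute constant to be chosen, and let $Y=\alpha^2\sqrt n$. Since $\Delta\ge1/(2n)$, we may assume that $n$ is large in terms of $\alpha$.

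Suppose first that $|z_j|>Y$ for some $j$. Take $m=\lceil\delta n\rceil$, with $\delta$ small in terms of $\alpha$. With probability at least $\delta$, the index $j$ is among $\pi(1),\dots,\pi(m)$. Given this event, $\xi_1+\dots+\xi_m$ has mean of modulus at least $Y/2$ and variance at most $2m$. By Chebyshev's inequality,
$$P(|\xi_1+\dots+\xi_m|\ge Y/4)\ge\delta/2 .$$
The corresponding normal probability is at most $2\exp(-\alpha^4/(64\delta))\le\delta/4$. So $\Delta\ge\delta/8$, which suffices.

Now suppose that $\max_j|z_j|\le Y$. We estimate $s^{-2}\omega(s)$ in three ranges, with constants independent of $\alpha$. For $s\ge1/8$, (\ref{basic}) gives $s^{-2}\omega(s)\ll\kappa\ll\Delta$.

Let $s\le1/(\alpha\sqrt n)$, so that $sY\le\alpha$. Fix $x_0$, and let $g(x)$ be $\int_{-\infty}^{x_0-x}k_s$ minus its quadratic Taylor polynomial at $x=0$. Then $\int g\,d\eta$ is the distribution function of $\eta*k_s$ at $x_0$, and $|g(x)|\ll s^3|x|^3$. Let $\chi$ be the cutoff in Fact \ref{F3}. The derivatives of $x\mapsto g(Yx)\chi(x)$ of order at most five are $O((sY)^3)$. By (\ref{test}) with $p=2$ and $B=\Lambda$,
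$$\Big|\int g\,d\eta\Big|\ll\Lambda Y^{-2}(sY)^3+s^3E|Z|^3I(|Z|>Y).$$
For large $n$, this gives $s^{-2}\omega(s)\ll\alpha\Lambda+1/n$.

Let $1/(\alpha\sqrt n)<s<1/8$. Put $m=\lfloor1/(64s^2)\rfloor\in[1,\alpha^2n]$ and $\lambda=s\sqrt m\le1/8$. Let $a$ have $m$ coordinates equal to $m^{-1/2}$ and the others equal to $-m^{1/2}/(n-m)$. Then $a\in\HH$, $|a|^2\le2$ and $\|R[a]\|\le\Delta$. Convolve the identity of Lemma \ref{L1} with $k_\lambda$.

The positive coordinates contribute a measure with distribution function $m\,G*\nu$. Here $\nu$ is a centered probability measure with second moment at most $4$, while $G$ has spectrum in $[-1/4,1/4]$ and $\|G\|_\infty=\omega(s)$. By Taylor's formula and Fact \ref{F1}(iii),
$$\|G-G*\nu\|_\infty\le2\|G''\|_\infty\le\omega(s)/8 .$$
So this contribution has norm at least $m\omega(s)/2$. The negative coordinates contribute at most
$$(n-m)\,\omega\Big(\frac{sm}{n-m}\Big)\le\frac{\Lambda s^2m^2}{n-m}\le\alpha^2\Lambda .$$
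The remainder contributes $O(\beta/n)$, and $\beta/n\ll1/n+\alpha^4\Lambda$ by (\ref{beta}). Therefore $s^{-2}\omega(s)\ll m\omega(s)\ll\Delta+\alpha\Lambda$.

The three ranges together give $\Lambda\le C(\Delta+\alpha\Lambda)$. We choose $\alpha\le1/(2C)$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
If $\kappa\le\kappa_0$, apply Proposition \ref{P} with $p=3$ and $B=C(\kappa+\zeta)$, as allowed by (\ref{basic}). If $\kappa>\kappa_0$, we use Bolthausen's theorem \cite{Bo}. For a unit vector $a\in\HH$, it states that
$$\big\|F[a]-\gamma_{\sqrt{n/(n-1)}}\big\|\ll\|a\|_3^3\int|x|^3d\mu .$$
Here $\int|x|^3d\mu\le E|Z|^3+6\zeta\ll\kappa+\zeta$, and changing the variance to one costs $O(1/n)$. In both cases we conclude by (\ref{reduce}).
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T3}}]
By Theorem \ref{T2} and Markov's inequality, both upper bounds follow from
\begin{equation}\label{mom}
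\|\kappa+\zeta\|_{L^q(P_\theta)}\ll q^2/\sqrt n,\qquad q\ge2 .
\end{equation}
Write $\theta=g/|g|$, with $g$ standard normal in $\mathbb{R}^n$. Then $g_j=\bar g+\hat sz_j$, where $\hat s=\sigma(g)/\sqrt n$. Let $\Phi_n$ be the empirical distribution function of the $g_j$. In the definition of $\zeta$ we may assume $f(0)=f'(0)=f''(0)=0$, so that $|f'(x)|\le x^2/2$. Therefore
\begin{align*}
\kappa&\ll\|\Phi_n-\Phi\|_\infty+|\bar g|+|\hat s-1|,\\
\zeta&\ll\int x^2|\Phi_n(x)-\Phi(x)|\,dx+\frac1n\sum_j\big(|\bar g|+|\hat s-1||z_j|\big)(z_j^2+g_j^2).
\end{align*}
The three terms in the first line have $L^q$ norms $O(\sqrt{q/n})$, by the Dvoretzky--Kiefer--Wolfowitz inequality and Gaussian concentration. The variables $z_j$ and $g_j$ have $L^q$ norms $O(\sqrt q)$. The Marcinkiewicz--Zygmund inequality gives $\|\Phi_n(x)-\Phi(x)\|_{L^q}\ll\sqrt{q/n}\,e^{-x^2/(2q)}$. Now (\ref{mom}) follows from the inequalities of Minkowski and H\"older.

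For the lower bound, let $g^0=g-\bar g\one$, a standard normal vector in $\HH$. The homogeneous polynomials
$$h_3(x)=\sum_jx_j^3,\qquad h_4(x)=\sum_jx_j^4-\frac{3(n-1)}{n(n+1)}|x|^4$$
are harmonic on $\HH$. Hence $h_d(g^0)$ is orthogonal to all bounded functions of $|g^0|$, for $d=3,4$. The Gaussian Poincar\'e inequality gives $Eh_d(g^0)^2\ll n$. For a unit vector $a\in\HH$, the mean value property gives
$$E\big[h_d(g^0)e^{t\langle g^0,a\rangle-t^2/2}\big]=Eh_d(g^0+ta)=t^dh_d(a).$$
Thus $E[h_d(g^0)\mid\langle g^0,a\rangle]=h_d(a)\mathrm{He}_d(\langle g^0,a\rangle)$, where $\mathrm{He}_d$ is the monic Hermite polynomial. It follows that
$$E_g\Big[h_d(g^0)\Big(P_X(\langle g^0,U\rangle\le2)-\Phi\big(2\sqrt n/|g^0|\big)\Big)\Big]=-\mathrm{He}_{d-1}(2)\,\varphi(2)\,Eh_d(U).$$
Since $z=\sqrt n\,g^0/|g^0|$, the inner difference has modulus at most $\rho(\theta,X)$. Both $\mathrm{He}_2(2)$ and $\mathrm{He}_3(2)$ are nonzero. The Cauchy--Schwarz inequality gives $|Eh_d(U)|\ll\sqrt n\,r_n$, as required.
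\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C1}}]
We have $\max_jU_j^4\le\sum_jU_j^4$ and $\sum_j|U_j|^3\le\max_j|U_j|$. By (\ref{two}), $\sqrt n\,r_n$ is bounded, and it tends to zero if and only if $\max_j|U_j|\to0$ in probability. This holds when the variance is finite. When it is infinite, use the bound
$$|\bar X|\le A+\Big(\frac1n\sum_jX_j^2\Big)^{1/2}\Big(\frac1n\sum_jI(|X_j|>A)\Big)^{1/2},\qquad A>0 .$$
It shows that $n\bar X^2/\sum_jX_j^2\to0$ almost surely, so $\max_jU_j^2-\max_jX_j^2/\sum_jX_j^2\to0$. The last ratio tends to zero in probability exactly in the domain of attraction of the normal law \cite{OB,GGM}. Under the assumption of (ii), it converges in law to a positive variable \cite{Da}. This proves (i) and (ii).

For (iii), the inequalities of von Bahr--Esseen and Chebyshev give
$$P(\sigma(X)^2<n/4)\le P\Big(\sum_jX_j^2<n/2\Big)+P(\bar X^2>1/4)\ll E|X_1|^pn^{1-p/2}.$$
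Outside this event, $\sum_j|U_j|^3\le\sum_j|U_j|^p\ll n^{-p/2}\sum_j|X_j|^p$. Hence $E\sum_j|U_j|^3\ll E|X_1|^pn^{1-p/2}$, and (\ref{typ}) applies.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T4}}]
The lower bound is the case $m=1$ in the proof of Theorem \ref{T1}. For the upper bound, by Theorem \ref{T2} it suffices to show that $\kappa+\zeta\ll1/n$ for large $n$.

Let $Z'$ be the conditional expectation of $Z$ given the cell $(q_{j-1},q_j]$ containing it. Its values are $n(\varphi(q_{j-1})-\varphi(q_j))$. So for $\theta^*$, the measure $\mu$ is the law of $Z'/\sqrt{1-v}$, where $v=E(Z-Z')^2$. We claim that
\begin{equation}\label{cells}
E\big[(Z-Z')^2(1+|Z|+|Z'|)\big]\ll1/n .
\end{equation}
For a bounded cell, let $x$ be the larger modulus of its endpoints. Then $1-\Phi(x)=i/n$ for an integer $i\ge1$, and each $i$ occurs at most twice. Since $\varphi(x)\gg(1+x)(1-\Phi(x))$, the length of the cell is at most $1/(n\varphi(x))\ll1/(i(1+x))$. Its contribution to (\ref{cells}) is $O(1/(ni^2))$. For an unbounded cell, let $x\ge1$ be the modulus of the finite endpoint. Given this cell, $|Z|-x$ is stochastically dominated by an exponential variable of mean $1/x$, so the contribution is $O(1/n)$. This proves (\ref{cells}).

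The distribution function of $Z'$ is within $1/n$ of $\Phi$, and $v\ll1/n$. Hence $\kappa\ll1/n$. Let $f''$ be $1$-Lipschitz, with $f(0)=f'(0)=f''(0)=0$. Expand $f(Z)$ about $Z'$. The linear term has mean zero and $|f''(x)|\le|x|$, so (\ref{cells}) gives $|Ef(Z)-Ef(Z')|\ll1/n$. Dividing $Z'$ by $\sqrt{1-v}$ changes $Ef(Z')$ by $O(v)$. Thus $\zeta\ll1/n$.
\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C2}}]
Let $X$ be the error vector, and let $\mathsf P$ be the orthogonal projection on the span of the centered nuisance regressors. Then
$$\mathbf t=\frac{\sqrt{n-q-2}\;r}{\sqrt{1-r^2}},\qquad\text{where}\quad\sqrt n\,r=\frac{W_n(\theta)}{\sqrt{1-|\mathsf PU|^2}} .$$
By exchangeability, $E|\mathsf PU|^2=q/(n-1)$. We may assume that $\delta=\sqrt{q/n}\le1/2$. Then $P(|\mathsf PU|^2>\delta)\le2\delta$, and $|\Phi(x)-\Phi(x\sqrt{1-\delta})|\ll\delta$ for all $x$. By Theorem \ref{T1}, the law of $\sqrt n\,r$ is within $O(D(\theta)+\delta)$ of $\gamma$. The same holds for i.i.d.\ normal errors, for which $\mathbf t$ has Student's law. Since $\mathbf t$ increases with $r$, the upper bound follows.

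Let $q=0$, and let $\Delta'$ be the supremum in the statement. For i.i.d.\ normal errors the law of $W_n(\theta)$ does not depend on $\theta$, so it is within $O(1/n)$ of $\gamma$ by Theorem \ref{T4}. The indicators in Theorem \ref{T1} then give $D(\theta)\ll\Delta'+1/n$. For $m=1$ the statistic has an atom of mass at least $1/n$, so $\Delta'\ge1/(2n)$. Hence $D(\theta)\ll\Delta'$.
\end{proof}

\section{Appendix}

The first fact is classical; for (i) and (ii) see \cite[Section 12]{BR}.

\begin{fact}\label{F1}
Let $\phi$ be the probability density proportional to $x^{-4}\sin^4(x/4)$, and let $\phi_T(x)=T\phi(Tx)$. Then $\hat\phi_T$ vanishes outside $[-T,T]$, and $\phi_T$ has second moment $O(T^{-2})$.
\begin{enumerate}
\item[(i)] For every probability measure $P$, we have $\|P-\gamma\|\ll\|(P-\gamma)*\phi_T\|+1/T$.
\item[(ii)] If $\nu$ has total mass zero, then $\|\nu\|\ll\int|\hat\nu(t)|\,|t|^{-1}dt$.
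\item[(iii)] \textup{(Bernstein's inequality)} If $G$ is bounded with spectrum in $[-T,T]$, then $\|G'\|_\infty\le T\|G\|_\infty$.
\end{enumerate}
\end{fact}

\begin{fact}\label{F2}
For every bounded $C^1$ function $G$ and every radius $r>0$,
$$\Big|\int G\,d\eta\Big|\le2r\kappa\|G'\|_\infty+2(\kappa+r^{-2})\|G\|_\infty .$$
\end{fact}

\begin{proof}
Integrate by parts on $(-r,r]$. Outside this interval, apply Chebyshev's inequality to $\mu$ and $\gamma$.
\end{proof}

\begin{fact}\label{F3}
Suppose that $\omega(s)\le Bs^p$ for all $s>0$, where $p\in\{2,3\}$. Then, for real $b$ and smooth $h$,
$$\|\eta_b*h\|\ll B|b|^p\big(\|h\|_1+\|h^{(4)}\|_1\big).$$
Consequently, for smooth compactly supported $g$ and $Y>0$,
\begin{equation}\label{test}
\Big|\int g(x/Y)\,d\eta(x)\Big|\ll BY^{-p}\big(\|g'\|_1+\|g^{(5)}\|_1\big).
\end{equation}
If $\max_j|z_j|\le Y$, then
\begin{equation}\label{beta}
\beta\ll1+BY^{4-p}.
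\end{equation}
\end{fact}

\begin{proof}
We may assume that $b\ne0$. Put $h_0=h*k_{1/2}$ and $h_j=h*(k_{2^{j-1}}-k_{2^{j-2}})$ for $j\ge1$. Then $h=\sum_jh_j$ in $L^1$, and $h_j=h_j*k_{2^j}$. Since $k-k_{1/2}$ is the fourth derivative of a Schwartz function, $\|h_j\|_1\ll2^{-4j}(\|h\|_1+\|h^{(4)}\|_1)$. Also
$$\|\eta_b*h_j\|\le\omega(2^j|b|)\,\|h_j\|_1\le2^{pj}B|b|^p\|h_j\|_1 .$$
Summing over $j$ proves the first bound. Taking $h(x)=g'(-x)$ and $b=1/Y$ gives (\ref{test}). For (\ref{beta}), fix a smooth cutoff $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$, and take $g(x)=x^4\chi(x)$.
\end{proof}

\begin{fact}\label{F4}
Every smooth probability density $h$ satisfies
$$\|h^{(4)}\|_1\ll\int(1+x^2)h(x)\,dx+\|h^{(8)}\|_\infty .$$
\end{fact}

\begin{proof}
On a unit interval $I$, the standard interpolation inequality for derivatives reads
$$\|h^{(4)}\|_{L^1(I)}\ll\lambda^{-1}\|h\|_{L^1(I)}+\lambda\|h^{(8)}\|_{L^1(I)},\qquad0<\lambda\le1 .$$
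Take $I=[j,j+1]$ and $\lambda=(1+|j|)^{-2}$, and sum over $j\in\mathbb{Z}$.
\end{proof}

\end{document}
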